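# Exact Singular Value Decay of Random Projection Collocation Matrices: A Potential-Theoretic Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact decay rate of the singular values $\hat\sigma_i$ of the $M\times N$ collocation matrix of a random projection neural network (RPNN). Fabiani, Kavousanakis, Siettos and Kevrekidis proved an exponential upper bound on intervals, and later work gave upper bounds in several dimensions. For the logistic sigmoid, $\tanh$, and every other real-analytic activation whose derivative is meromorphic with a pole, we prove on convex domains in $\mathbb R^d$ that $\hat\sigma_i/\hat\sigma_1=\exp(-(\gamma+o(1))\,i^{1/d})$ for $1\ll i\ll\min(M,N)$, outside an event of exponentially small probability. The constant $\gamma$ is given by the Monge–Ampère capacity of the set of complex hyperplanes on which the features are singular. For Gaussian and trigonometric activations we find the exact constant on the scale $i^{1/d}\log i$. In one dimension, for meromorphic activations, we also treat indices proportional to $N$: the normalized numerical rank at tolerance $e^{-yN}$ converges almost surely to the mass of a constrained equilibrium measure. This shows that the range of indices in the first result is optimal.

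· Random projection neural networks · Collocation · Singular values · Numerical rank · Pluripotential theory

## 1 Introduction

Physics-informed neural networks solve partial differential equations (PDEs) by minimizing a residual at collocation points [1]. If the hidden layer is drawn at random and then frozen, as in extreme learning machines [2] and random feature models [3], the unknown weights enter the ansatz linearly. The resulting random projection neural networks (RPNNs) can be combined with Newton's method and numerical continuation [4]. Their main numerical difficulty is that the collocation matrix $\mathbf\Psi$, which holds the values of $N$ features at $M$ points, has very small numerical rank.

Fabiani, Kavousanakis, Siettos and Kevrekidis (2026) [5] showed that this rank deficiency creates spurious eigenvalues in linear stability computations. They explained it by a decay theorem [5, Proposition 2], based on the work of Little and Reade [6]. For uniformly analytic features on an interval, with high probability,

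$$\hat\sigma_i/\hat\sigma_1=O(R^{-i/4})\ \text{ for finite } N,\qquad \hat\sigma_i/\hat\sigma_1=O(R^{-i/2})\ \text{ in the limit } N\to\infty. \tag{1}$$

Here $R$ is the parameter of a Bernstein ellipse in which the features are holomorphic. They also gave a version on spheres.

Other upper bounds are available. Ming and Yu treated one dimension in [7]. In [8] they proved, in several dimensions, super-exponential decay for Fourier features and exponential decay for $\tanh$ features. Stretched-exponential bounds for the associated integral operators appear in [9, 10]. For kernels of one variable, bounds by rational approximation are due to Beckermann and Townsend [11] and Webb [12]. When both inputs and parameters range over a sphere, the integral operator is diagonal in spherical harmonics, and Li, Mao and Xu [13] obtained two-sided estimates of its coefficients. To our knowledge, neither the exact rate nor a matching lower bound was known for the sampled sigmoid matrix on a Euclidean domain.

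In this work we prove three results. Proposition 1 gives upper and lower bounds with the same constant in the exponent, in every dimension. The upper bound is deterministic, and the lower bound for $\hat\sigma_i$ needs only $O(i)$ points and neurons. Proposition 2 does the same for entire activations such as the Gaussian. Proposition 3 describes, for $d=1$, the indices proportional to $N$, where the sampling densities begin to matter. For the one-dimensional sampling law used in [5], the two exponents in (1) are below $0.11$ and $0.22$, whereas the true exponent lies between $0.52$ and $0.71$.

We rely on two results of complex analysis. One is the solution of Kolmogorov's width problem by Zakharyuta and Nivoche, in the form given by Bandtlow and Nivoche [14]. The other is the Martineau–Aizenberg duality [15]. Energy problems with an upper constraint on the measure go back to Rakhmanov [16], and Beckermann and Gryson [17] used them for discrete condensers. The additional steps here are to show that the different poles of a feature cannot cancel one another, and that random real samples do as well, on the exponential scale, as the best nearby complex ones.

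Section 2 collects the quoted results. Section 3 states the propositions and outlines their proofs. Section 4 applies them to the sampling rules of [5], and Section 5 lists what remains open. Complete proofs are in the appendices.

### Notation

The product $\zeta\cdot z=\sum_l\zeta_lz_l$ is bilinear, and $\mathrm i$ is the imaginary unit. Positive constants $c,C$ may change from line to line. They never depend on $i$, $M$ or $N$.

| Symbol | Description |
|---|---|
| $M$, $N$, $N_*$ | Numbers of points and neurons, and $\min(M,N)$ |
| $\theta=(\alpha,\beta)\in\mathcal H$ | Internal weights and bias of a neuron |
| $\mu$, $\rho$ | Laws of the points and of the parameters |
| $E_\delta$ | Closed $\delta$-neighborhood in $\mathbb C^m$ of a set $E\subset\mathbb R^m$ |
| $\lVert f\rVert_E$ | Supremum of $\lvert f\rvert$ on $E$ |
| $\lvert\xi\rvert$ | Total mass of a positive measure $\xi$ |

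## 2 Preliminaries on RPNNs and Potential Theory

An RPNN with activation $\psi$ is a linear combination of features $\psi_\theta(x)=\psi(\alpha\cdot x+\beta)$ with fixed parameters $\theta_1,\dots,\theta_N$. Its collocation matrix at $x_1,\dots,x_M$ is

$$\mathbf\Psi=[\psi_{\theta_j}(x_q)]\in\mathbb R^{M\times N},$$

with singular values $\hat\sigma_1\ge\dots\ge\hat\sigma_{N_*}$.

### 2.1 Theoretical foundations

*Capacity.* For a compact subset $K$ of a domain $D\subset\mathbb C^d$, put

$$\operatorname{Cap}(K,D)=\sup\Big\{\int_K(dd^cu)^d:\ u\text{ plurisubharmonic on }D,\ -1\le u\le0\Big\},$$

where $dd^c=2\mathrm i\partial\bar\partial$. We use the following standard facts [18]. The capacity is finite, decreasing in $D$, and biholomorphically invariant. If $D$ is bounded and hyperconvex, it is positive for non-pluripolar $K$ and continuous along decreasing sequences of compact sets. It then also equals the total mass of $(dd^cu^*_{K,D})^d$, a measure carried by $K$, where $u^*_{K,D}$ is the regularized relative extremal function. The operator $(dd^c\,\cdot)^d$ is weakly continuous along uniformly bounded decreasing sequences.

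*Widths.* Let $W_k(K,D)$ be the best error with which a subspace of $C(K)$ of dimension less than $k$ approximates the unit ball of $H^\infty(D)$. The domain $D$ is *strictly hyperconvex* if $D=\{v<0\}$ for a continuous plurisubharmonic exhaustion $v:D'\to(-\infty,1)$ of a bounded domain $D'$. For such $D$ and non-pluripolar $K$, [14, Theorem 1.1] states that

$$\lim_{k\to\infty}\frac{-\log W_k(K,D)}{k^{1/d}}=2\pi\Big(\frac{d!}{\operatorname{Cap}(K,D)}\Big)^{1/d}. \tag{2}$$

*Duality.* Let $E\subset\mathbb C^d$ be compact and convex, with $0\in E$. Its dual complement

$$E^*=\{\zeta\in\mathbb C^d:\ \zeta\cdot z\ne1\text{ for all }z\in E\}$$

is open and star-shaped about $0$. Let $\mathcal O(E)$ be the space of germs of holomorphic functions on $E$. The Martineau–Aizenberg theorem [15, Chapter 3] states that

$$T\mapsto\widehat T,\qquad \widehat T(\zeta)=T\big((1-\zeta\cdot z)^{-1}\big), \tag{3}$$

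is a topological isomorphism from $\mathcal O(E)'$ onto $\mathcal O(E^*)$. In particular, for every compact neighborhood $E'$ of $E$ there is $C$ such that $|T(f)|\le C\|\widehat T\|_{E^*}\|f\|_{E'}$ for all $T$ and all $f\in\mathcal O(E')$.

*Energy.* Write $I(\xi)=\iint\log|z-z'|^{-1}\,d\xi\,d\xi$. If $\xi,\nu$ are compactly supported positive measures in $\mathbb C$ with equal mass and finite energy, then $I(\xi-\nu)\ge0$, with equality only for $\xi=\nu$ [19, Lemma I.1.8].

## 3 Methods

### 3.1 Problem setting

Call a compact set $E\subset\mathbb R^m$ *solid* if, for some $v_0>0$, each of its points is a vertex of a parallelepiped in $E$ of volume at least $v_0$. A convex body is solid, as one sees by joining the point to a fixed interior ball. Hence so is a finite union of convex bodies. We make the following assumptions.

- **(H1)** The domain $\Omega\subset\mathbb R^d$ is a convex body, translated so that $0\in\Omega$. The parameter set $\mathcal H\subset\mathbb R^{d+1}$ is solid.
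- **(H2)** The points $x_q\in\Omega$ and the parameters $\theta_j\in\mathcal H$ are independent, with fixed laws $\mu$ and $\rho$. The law $\rho$ has a density, positive almost everywhere on $\mathcal H$. The absolutely continuous part of $\mu$ has a density that is positive almost everywhere on $\Omega$.
- **(H3)** The activation $\psi$ is real analytic on $\mathbb R$, and $\psi'$ extends meromorphically to $\mathbb C$ with a nonempty set $S$ of poles.

Assumption (H2) allows a fraction of the points to lie on $\partial\Omega$. Assumption (H3) covers the logistic sigmoid, $\tanh$, SiLU, softplus and $\arctan$.

Let $\bar S=S\cup\{\infty\}$, a compact subset of the Riemann sphere, and define

$$\zeta(\theta,s)=\frac{\alpha}{s-\beta},\qquad\zeta(\theta,\infty)=0,\qquad K=\zeta(\mathcal H\times\bar S).$$

The feature $\psi_\theta$ is singular on the hyperplanes $\{z:\zeta(\theta,s)\cdot z=1\}$, $s\in S$. No pole is real, so $K$ is a compact subset of $\Omega^*$. We set

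$$\gamma=2\pi\Big(\frac{d!}{\operatorname{Cap}(K,\Omega^*)}\Big)^{1/d}. \tag{4}$$

### 3.2 Exact decay rate of the singular values

**Proposition 1 (Exact decay rate).** *Assume (H1)–(H3). Then $0<\gamma<\infty$, and for every $\varepsilon>0$ there are $c,C>0$ such that the following hold for all $M,N$.*

*(i) For every choice of points in $\Omega$ and parameters in $\mathcal H$,*

$$\hat\sigma_i\le C\sqrt{MN}\,e^{-(\gamma-\varepsilon)i^{1/d}},\qquad1\le i\le N_*.$$

*(ii) With probability at least $1-Ce^{-cN_*}$,*

$$\hat\sigma_i\ge c\sqrt{MN}\,e^{-(\gamma+\varepsilon)i^{1/d}}\qquad\text{for all }1\le i\le cN_*.$$

*In particular, $i^{-1/d}\log(\hat\sigma_i/\hat\sigma_1)\to-\gamma$ in probability whenever $i\to\infty$ and $i/N_*\to0$.*

*Sketch of the proof.* A contour integral expresses each row of $\mathbf\Psi$ through a holomorphic function on $\Omega^*$ evaluated near $K$. Then (2) gives (i). Conversely, (2) and (3) provide a large space of functionals whose transforms are not small on $K$. A differential operator in $\theta$ isolates one pole of the activation, so these functionals cannot be small on all features. A sampling inequality transfers this to the random matrix. The complete proof is in Appendix A.

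The rate depends on the supports of $\mu$ and $\rho$, but not on their densities.

### 3.3 Entire activation functions

**Proposition 2 (Exact rate for entire activations).** *Assume (H1)–(H2). Let $\psi$ be entire, and suppose that for some $p>0$ and every closed disc $U$ centered on the real axis,*

$$\log\big(\|\psi^{(k)}\|_U/k!\big)\sim-p\,k\log k\qquad(k\to\infty). \tag{5}$$

*Then the conclusions of Proposition 1 hold with $i^{1/d}$ replaced by $i^{1/d}\log i$ and with $\gamma=p\,(d!)^{1/d}/d$. Condition (5) holds with $p=1$ for $\sin$ and $\cos$, and with $p=1/2$ for $e^{-s^2}$.*

*Sketch of the proof.* The upper bound is the usual Taylor truncation. For the lower bound, we apply the sampling inequality to derivatives at the origin. See Appendix B.

### 3.4 The bulk of the spectrum in one dimension

Let $d=1$ and $M/N\to\kappa\in(0,\infty)$. A pair $(\xi,\nu)$ of positive measures of equal mass is *admissible* if

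- $\xi\le\kappa\mu$, and
- $\nu$ is the image under $\zeta$ of a positive measure $\varpi$ on $\mathcal H\times\bar S$ whose first marginal is at most $\rho$.

Thus each point is used at most once, and each neuron supplies at most one of its poles. Define

$$\mathcal E(\xi,\nu)=\tfrac12I(\xi)+\tfrac12I(\nu)+\iint\log|1-x\zeta|\,d\xi(x)\,d\nu(\zeta),$$

$$\Phi(y)=\max\{\,y|\xi|-\mathcal E(\xi,\nu):\ (\xi,\nu)\text{ admissible}\,\}. \tag{6}$$

**Proposition 3 (Limit law of the numerical rank).** *Assume (H1)–(H3), with $d=1$ and $\psi$ itself meromorphic. For each $y>0$, problem (6) has a unique maximizer. Its mass $t(y)$ is continuous in $y$. Almost surely, as $N\to\infty$ with $M/N\to\kappa$,*

$$\frac1N\,\#\{i:\hat\sigma_i>e^{-yN}\}\longrightarrow t(y)\qquad\text{for every }y>0.$$

*Sketch of the proof.* We show that $\frac12\log\det(\mathbf I+e^{2yN}\mathbf\Psi^*\mathbf\Psi)=(\Phi(y)+o(1))N^2$ and differentiate in $y$. The minors of $\mathbf\Psi$ are integrals of Cauchy determinants, which gives the upper bound. Isolating poles shows that this bound is nearly attained after a small complex perturbation of the parameters. The log-determinant is plurisubharmonic, so the perturbation can be replaced by a random one, which barely changes the law of each neuron. The complete proof is in Appendix C.

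## 4 Analytical Results: the Case Studies

### 4.1 Case study 1: logistic features on an interval

Following [5], let $\psi(s)=1/(1+e^{-s})$, let $\alpha$ be uniform on $[-\alpha_U,\alpha_U]$, and let $\beta=-\alpha x_c$, with an independent center $x_c$ uniform on the interval $\Omega$. We keep $\alpha_U$ fixed. Then $\mathcal H$ is a union of two triangles and $S=\mathrm i\pi(2\mathbb Z+1)$.

The map $\zeta\mapsto1/\zeta$ sends $\Omega^*$ to the complement of $\Omega$ in the sphere. It sends $K$ to

$$\{\infty\}\cup\{x+\mathrm iv:\ x\in\Omega,\ |v|\ge h\},\qquad h=\pi/\alpha_U.$$

Hence $\operatorname{Cap}(K,\Omega^*)$ is the least Dirichlet integral of a function equal to $0$ on $\Omega$ and to $1$ on this set. Cauchy–Schwarz on the vertical segments joining the two sets gives $\operatorname{Cap}\ge2|\Omega|/h$. The test function $\min\{1,\operatorname{dist}(\cdot,\Omega)/h\}$ gives $\operatorname{Cap}\le2|\Omega|/h+\pi$. Therefore

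$$\frac{\pi^2}{\alpha_U|\Omega|+\pi^2/2}\le\gamma\le\frac{\pi^2}{\alpha_U|\Omega|}.$$

The one-dimensional Bratu computation in [5] has $\alpha_U|\Omega|=14$, so $0.52<\gamma<0.71$. The largest pole-free Bernstein ellipse has $\log R=\operatorname{arcsinh}(2\pi/14)<0.44$. Even the bound $O(R^{-i})$ would therefore miss the true rate.

**Corollary 4 (The range $i=o(N_*)$ is optimal).** *In this example, let $M/N\to\kappa$ and $0<t_0<\min(1,\kappa)$. Almost surely,*

$$\limsup_{N\to\infty}\frac{\log\hat\sigma_{\lceil t_0N\rceil}}{t_0N}<-\gamma.$$

*Proof.* By (12) below, $2\mathcal E$ is the energy of a signed measure on a Möbius image of the condenser just described. Over unit masses, the minimum of this energy is $2\pi/\operatorname{Cap}=\gamma$, and the unique minimizer is carried by the boundaries of the plates [20].

An admissible $\nu$ of finite energy is absolutely continuous with respect to area, because $\theta\mapsto\zeta(\theta,s)$ is a local diffeomorphism for $s\in S$ and $\alpha\neq0$. Also, $\partial K$ has zero area. So if $t(y)>0$, the maximizer in (6) satisfies $2\mathcal E>\gamma t(y)^2$.

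Multiplying this maximizer by a factor in $[0,1]$ preserves admissibility, which forces $y\,t(y)\ge2\mathcal E$. Hence $t(y)<y/\gamma$ for all $y>0$. By continuity, $t(y)<t_0$ for some $y>\gamma t_0$. Proposition 3 then gives $\hat\sigma_{\lceil t_0N\rceil}\le e^{-yN}$ for all large $N$. ∎

The slope observed in [5] at $N=50$ is about $\frac12\log5\approx0.80$. It exceeds $\gamma$, in the direction indicated by Corollary 4, although our asymptotic statements do not determine the slope at one fixed size.

### 4.2 Case study 2: numerical rank on a square or cube

Let $\Omega=[0,1]^d$, let $\alpha$ be uniform on $[-\alpha_U,\alpha_U]^d$, and let $\beta=-\alpha\cdot x_c$ with an independent uniform center. Over each orthant of $\alpha$, the set $\mathcal H$ is a convex polytope, so Proposition 1 applies to logistic features.

Put $\operatorname{rank}_\tau\mathbf\Psi=\#\{i:\hat\sigma_i>\tau\hat\sigma_1\}$. If $\tau\to0$ and $\log^d(1/\tau)=o(N_*)$, then, in probability,

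$$\frac{\operatorname{rank}_\tau\mathbf\Psi}{\log^d(1/\tau)}\longrightarrow\frac{\operatorname{Cap}(K,\Omega^*)}{(2\pi)^d\,d!}.$$

The Jacobian reconstructed in [5] from the truncated pseudo-inverse has a null space of dimension at least $M-\operatorname{rank}_\tau\mathbf\Psi$. In this regime, drawing more neurons from the same law leaves the retained rank unchanged to leading order.

## 5 Conclusion

For the standard analytic activations, the upper bound (1) can be replaced by an asymptotic equality in the exponent, valid in every dimension. In one dimension, for meromorphic activations, the limiting distribution of the exponentially small singular values is also determined.

Our hypotheses are more specific than the uniform analyticity assumed in [5]. Some restriction is necessary for a lower bound, since polynomial features have bounded rank. We do not treat spheres, or sampling laws that change with $N$. Proposition 3 does not control the last $o(N)$ singular values, so the exact growth of the condition number remains open. So does the analogue of Proposition 3 for $d\ge2$.

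# Appendix

## A Proof of Proposition 1

Fix $\delta_0>0$ so small that all values $\alpha\cdot z+\beta$, for $(z,\theta)\in\Omega_{\delta_0}\times\mathcal H_{\delta_0}$, lie in a closed rectangle near which $\psi$ is holomorphic. On $\Omega_{\delta_0}\times\mathcal H_{\delta_0}$, let $A$ bound $|\psi_\theta(z)|$, and let $b$ bound $|\alpha|$, $|\beta|$ and $|\alpha\cdot z+\beta|$.

We need four lemmas. The first three do not use (H3).

**Lemma 5 (Averaging over mostly real points).** *Let $m\ge1$ and $\varrho,\eta\in(0,1)$. Let $\Delta\subset\mathbb C^m$ be the closed polydisc of radius $\varrho$ about $0$. There are $\delta\in(0,\varrho)$ and a probability density $\phi$ on $[0,\varrho]^m$ with the following property. For each $|z|\le\delta$ there is a probability measure $\omega_z\ge(1-\eta)\phi\,dt$ on $\Delta$ such that*

$$u(z)\le\int u\,d\omega_z$$

*for every $u$ plurisubharmonic near $\Delta$.*

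*Proof.* For $m=1$, let $\omega_z$ be harmonic measure in the slit disc $\{|w|<\varrho\}\setminus[a,\varrho)$. On the slit, $\omega_0$ is absolutely continuous, and its mass there tends to $1$ as $a\downarrow0$ by Beurling's estimate [21]. Fix $a$ so that this mass is at least $1-\eta/2$, and let $\phi$ be the normalized density on the slit. Harnack's inequality gives $\omega_z\ge\frac{a-|z|}{a+|z|}\,\omega_0$ for $|z|<a$, which proves the claim for small $\delta$. For $m>1$, take products of these measures, with $\eta/m$ in place of $\eta$. ∎

The next lemma combines the two-constants argument with the Vapnik–Chervonenkis inequality. We write $\|\cdot\|_N$ for the root mean square of $N$ values.

**Lemma 6 (Sampling inequality).** *Let $E\subset\mathbb R^m$ be solid. Let $P$ be a probability measure on $E$ whose absolutely continuous part has an almost everywhere positive density. For each $\varepsilon>0$ there are $\delta\in(0,\delta_0)$ and $c>0$ with the following property.*

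*Let $V\subset\mathcal O(E_{\delta_0})$ be a complex vector space with $\dim V\le cN$. With probability at least $1-8e^{-cN}$ over $N$ independent samples from $P$,*

$$\|f\|_N\ge c\,\|f\|_{E_\delta}^{1+\varepsilon}\qquad\text{for all }f\in V\text{ with }\|f\|_{E_{\delta_0}}\le1.$$

*Proof.* For $x\in E$, choose a matrix $B_x$ with $x+B_x[0,1]^m\subset E$ and $|\det B_x|\ge v_0$. Both $B_x$ and $B_x^{-1}$ are uniformly bounded. Apply Lemma 5 with $(1-\eta)^2=1/(1+\varepsilon)$, and with $\varrho$ so small that $x+B_x\Delta\subset E_{\delta_0}$ for all $x$. For small $\delta$, every point of $E_\delta$ has the form $x+B_xz$ with $z$ in the range of that lemma.

Lebesgue measure on $E$ is absolutely continuous with respect to $P$. Hence there is $\eta_1>0$ such that, for Borel sets $G\subset E$,

$$P(G)<\eta_1\quad\Longrightarrow\quad\int_{\{t:\,x+B_xt\in G\}}\phi\,dt\le\eta\quad\text{for all }x\in E.$$

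Let $a=\|f\|_{E_\delta}$, which we may assume positive, and put $\tau=a^{1+\varepsilon}/2$. Suppose that $P(|f|>\tau)<\eta_1$. Apply Lemma 5 to the nonpositive function $\log|f(x+B_x\,\cdot)|$ at a point where $a$ is attained. This gives

$$\log a\le(1-\eta)^2\log\tau<\log a,$$

a contradiction. Consequently, some $g\in\{\pm f,\pm\mathrm if\}$ satisfies $P(\operatorname{Re}g>\tau/2)\ge\eta_1/4$.

The sets $\{\operatorname{Re}g>t\}$, with $g\in V$ and $t\in\mathbb R$, have VC dimension at most $k=2\dim V+1$. By [22, Chapters 12–13], all their empirical frequencies are within $\eta_1/8$ of their probabilities, except on an event of probability at most $8(eN/k)^ke^{-N\eta_1^2/2048}$. For small $c$ this is at most $8e^{-cN}$. Outside that event, $\|f\|_N\ge(\eta_1/8)^{1/2}\tau/2$. ∎

For a linear functional $T$ on $\mathcal O(\Omega_\delta)$, put

$$\|T\|_\delta=\sup\{|T(f)|:\|f\|_{\Omega_\delta}\le1\},\qquad F_T(\theta)=T(\psi_\theta).$$

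**Lemma 7 (From functionals to singular values).** *For each $\varepsilon>0$ and all sufficiently small $\delta>0$ there is $c>0$ with the following property. Let $i\le cN_*$ and $a>0$. Let $\mathcal T$ be an $i$-dimensional space of functionals of finite norm such that*

$$\|F_T\|_{\mathcal H_\delta}\ge a\|T\|_\delta\qquad(T\in\mathcal T).$$

*Then $\hat\sigma_i\ge c\sqrt{MN}\,a^{(1+\varepsilon)^2}$ with probability at least $1-16e^{-cN_*}$.*

*Proof.* We have $\|F_T\|_{\mathcal H_{\delta_0}}\le A\|T\|_\delta$. Lemma 6 on $\mathcal H$ therefore gives $\|F_T\|_N\ge a_1\|T\|_\delta$ for all $T\in\mathcal T$, where $a_1=ca^{1+\varepsilon}$. Condition on parameters for which this holds.

The vectors $w=(\overline{F_T(\theta_j)})_j$ form an $i$-dimensional subspace of $\mathbb C^N$. The function $f_w=N^{-1}\sum_jw_j\psi_{\theta_j}$ satisfies $T(f_w)=\|w\|_N^2$. Hence

$$\|f_w\|_{\Omega_\delta}\ge a_1\|w\|_N,\qquad\|f_w\|_{\Omega_{\delta_0}}\le A\|w\|_N.$$

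Lemma 6 on $\Omega$ now gives $\|f_w\|_M\ge ca_1^{1+\varepsilon}\|w\|_N$. This says that $|\mathbf\Psi w|\ge ca_1^{1+\varepsilon}\sqrt{MN}\,|w|$ on the subspace. The max–min principle concludes the proof. ∎

**Lemma 8 (Isolating one pole).** *Let $0<\delta\le\delta_0/2$ and $J>2b$. There are an integer $r\ge1$ and a constant $C$ such that, for all $s\in S$ with $|s|\le J$, all $\theta\in\mathcal H_\delta$ and all integers $\ell\ge1$,*

$$(1-\zeta(\theta,s)\cdot z)^{-r-1}=\int\psi_{\theta'}(z)\,d\mathfrak m(\theta')+Q(z)+e(z),\qquad z\in\Omega_{\delta_0}. \tag{7}$$

*Here $\mathfrak m$ is a complex measure on $\{\theta'\in\mathbb C^{d+1}:|\theta'-\theta|\le\delta\}$ of total variation at most $C$, $Q$ is a polynomial of degree less than $\ell$, and $\|e\|_{\Omega_{\delta_0}}\le C(b/J)^\ell$. All three depend continuously on $\theta$, the measure in the weak sense.*

*Proof.* There are finitely many such poles $s$. For each, choose a polynomial $q$ such that $q(u)\psi'(u)-(u-s)^{-1}$ is holomorphic near $\{|u|\le J\}$. Let $r\ge1$ bound the degrees of these polynomials. Then

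$$(q\psi')^{(r)}(u)=(-1)^rr!\,(u-s)^{-r-1}+g(u), \tag{8}$$

with $g$ holomorphic near $\{|u|\le J\}$. On $\{|u|\le b\}$, the function $g$ differs from its Taylor polynomial of degree $\ell-1$ by at most $C(b/J)^\ell$.

Since $\deg q^{(r-k)}\le k$, Leibniz's rule writes the left side of (8) as a fixed linear combination of the functions

$$u^j\psi^{(k+1)}(u)=\partial_t^{\,j}\partial_v^{\,k+1-j}\psi(tu+v)\big|_{(t,v)=(1,0)},\qquad0\le j\le k\le r.$$

Put $u=\alpha\cdot z+\beta$. Then $\psi(tu+v)$ is the feature with parameter $(t\alpha,t\beta+v)$. Cauchy's formula on a small fixed torus about $(1,0)$ expresses these derivatives as integrals of such features.

Finally, $u-s=(\beta-s)(1-\zeta(\theta,s)\cdot z)$. Multiplying (8) by the bounded factor $(-1)^r(\beta-s)^{r+1}/r!$ gives (7). ∎

**Proof of Proposition 1.**

*Step 1: The capacity.* The function

$$v(\zeta)=\max_{x\in\Omega}\frac{|\zeta|}{|1-\zeta\cdot x|}$$

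is continuous and plurisubharmonic on $\Omega^*$. It satisfies $v\ge|\zeta|$ and tends to infinity at $\partial\Omega^*$. Thus the star-shaped domains

$$D_\delta:=(\Omega_\delta)^*=\{v<1/\delta\}$$

are relatively compact in $\Omega^*$ and exhaust it. They are strictly hyperconvex, as the function $\delta v-1$ on $D_{\delta/2}$ shows. The choice of $\delta_0$ gives $K\subset D_{\delta_0}$. The set $K$ is non-pluripolar, because it contains a nonzero complex multiple of a ball of $\mathbb R^d$.

As $\delta\downarrow0$, the functions $u^*_{K,D_\delta}$ decrease to a plurisubharmonic function $u$ on $\Omega^*$ with $-1\le u\le0$. Their Monge–Ampère measures are carried by $K$ and converge weakly. Hence

$$\lim_{\delta\downarrow0}\operatorname{Cap}(K,D_\delta)=\int_K(dd^cu)^d\le\operatorname{Cap}(K,\Omega^*).$$

Monotonicity gives the reverse inequality, so

$$\operatorname{Cap}(K,D_\delta)\downarrow\operatorname{Cap}(K,\Omega^*). \tag{9}$$

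For $\zeta\in\Omega^*$ and $x\in\Omega$ we have $1-\zeta\cdot x\notin(-\infty,0]$, since $\Omega$ contains the segment $[0,x]$. Choose linearly independent $a_1,\dots,a_d\in\Omega$. The map with components $(1+\sqrt{1-\zeta\cdot a_l})^{-1}$ sends $\Omega^*$ biholomorphically onto a subdomain of the unit polydisc. Therefore $\operatorname{Cap}(K,\Omega^*)>0$, and $0<\gamma<\infty$.

*Step 2: The upper bound.* By (9) and continuity of the capacity, choose $\delta$ and a compact neighborhood $K'\subset D_\delta$ of $K$ such that the right side of (2), for the pair $(K',D_\delta)$, exceeds $\gamma-\varepsilon$.

Take a large disc with no pole on its boundary, and remove small discs about the poles inside it. Let $\Gamma$ be the oriented boundary of the remaining region. We can arrange that $\zeta(\mathcal H\times\Gamma)\subset K'$.

The functions $g_x(\zeta)=\log(1-\zeta\cdot x)$, $x\in\Omega$, are holomorphic and uniformly bounded on $D_\delta$. They satisfy

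$$\psi_\theta(x)=\psi(\beta)-\frac1{2\pi\mathrm i}\int_\Gamma\psi'(s)\,g_x(\zeta(\theta,s))\,ds. \tag{10}$$

Indeed, as functions of $t=\alpha\cdot x$, the two sides agree at $t=0$, and their derivatives agree by Cauchy's formula.

Let $i\ge2$. Approximate all $g_x$ on $K'$, with error at most $CW_{i-1}(K',D_\delta)$, from one space of dimension at most $i-2$. Inserting the approximants into (10) gives a matrix of rank at most $i-1$, whose entries differ from those of $\mathbf\Psi$ by at most $CW_{i-1}(K',D_\delta)$. Thus $\hat\sigma_i\le C\sqrt{MN}\,W_{i-1}(K',D_\delta)$. Together with (2) and $\hat\sigma_1\le A\sqrt{MN}$, this proves (i).

*Step 3: Functions that are not small on $K$.* Fix $\varepsilon>0$, take $\delta\le\delta_0/2$ as in Lemma 7, and put $D=D_{\delta/2}$. Set

$$n=i^{1/d},\qquad\ell=\lceil\varepsilon n\rceil,\qquad k=i+\ell^d,\qquad\Lambda=(1+2\varepsilon)\gamma.$$

We use the classical maximal-determinant argument behind the Mityagin–Henkin inequality for widths. Choose $h_1,\dots,h_k$ in the unit ball of $H^\infty(D)$ and $\zeta_1,\dots,\zeta_k\in K$ to maximize $|\det\mathbf G|$, where $\mathbf G=[h_l(\zeta_m)]$. The maximum exists by Montel's theorem, and it is positive because $K$ is infinite.

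Replace $h_l$ by any $h$ in the unit ball and $\zeta_m$ by any $\zeta\in K$. The new determinant equals $G^{lm}h(\zeta)$ plus a combination of the other $h_{l'}(\zeta)$, with coefficients independent of $\zeta$. Here $G^{lm}$ is the cofactor of $\mathbf G$. Maximality gives $|G^{lm}|\,W_k(K,D)\le|\det\mathbf G|$.

So the entries of $\mathbf G^{-1}$ are at most $1/W_k(K,D)$ in modulus. It follows that

$$\|h\|_K\ge k^{-2}W_k(K,D)\,\|h\|_D\qquad\text{on the span of }h_1,\dots,h_k.$$

Vanishing to order $\ell$ at $0$ imposes at most $\ell^d$ linear conditions. Moreover, $k^{1/d}\le n+\ell$ and $\operatorname{Cap}(K,D)\ge\operatorname{Cap}(K,\Omega^*)$. By (2), for all large $i$ there is an $i$-dimensional space $X\subset H^\infty(D)$ of functions vanishing to order $\ell$ at $0$ such that

$$\|h\|_K\ge e^{-\Lambda n}\|h\|_D\qquad(h\in X). \tag{11}$$

*Step 4: The lower bound.* Let $D$ contain the ball of radius $r_0$ about $0$. Choose $J>2b$, independently of $i$, so that

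$$\max\Big\{\frac bJ,\ \frac b{r_0(J-b)}\Big\}\le e^{-(\Lambda+1)/\varepsilon},$$

and take $r$ from Lemma 8. For $h\in X$, use (3) with $E=\Omega_{\delta/2}$ to define $T_h$ by

$$\widehat T_h(\zeta)=r\int_0^1(1-t)^{r-1}h(t\zeta)\,dt.$$

Since $D$ is star-shaped, $\|\widehat T_h\|_D\le\|h\|_D$. Hence $\|T_h\|_\delta\le C\|h\|_D$.

The integral divides the homogeneous part of $h$ of degree $m$ by $\binom{m+r}r$. Comparing power series at $0$ and continuing analytically, we obtain

$$T_h\big((1-\zeta\cdot z)^{-r-1}\big)=h(\zeta)\qquad(\zeta\in D).$$

In particular, $h\mapsto T_h$ is injective. The same comparison shows that $T_h$ annihilates all polynomials of degree less than $\ell$.

Apply $T_h$ to (7). For $\theta\in\mathcal H$ and $s\in S$ with $|s|\le J$, this gives

$$|h(\zeta(\theta,s))|\le C\|F_{T_h}\|_{\mathcal H_\delta}+Ce^{-(\Lambda+1)n}\|h\|_D.$$

For the remaining $s\in\bar S$ we have $|\zeta(\theta,s)|\le b/(J-b)$, and the Schwarz lemma gives $|h(\zeta(\theta,s))|\le e^{-(\Lambda+1)n}\|h\|_D$. Comparing with (11), we find an $i_0$ such that, for $i\ge i_0$,

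$$\|F_{T_h}\|_{\mathcal H_\delta}\ge ce^{-\Lambda n}\|T_h\|_\delta\qquad(h\in X).$$

Lemma 7 now yields

$$\hat\sigma_i\ge c\sqrt{MN}\exp\big(-(1+\varepsilon)^2(1+2\varepsilon)\gamma\,i^{1/d}\big).$$

Take a union bound over $i_0\le i\le cN_*$, and use $\hat\sigma_i\ge\hat\sigma_{i_0}$ for $i<i_0$. Bounded values of $N_*$ are covered by enlarging $C$. Since $\varepsilon$ was arbitrary, (ii) follows. The last assertion holds because (i) and (ii) give $\hat\sigma_1\asymp\sqrt{MN}$. ∎

## B Proof of Proposition 2

Let $n$ be the least integer with $\binom{n+d}d\ge i$. Then

$$n\log n\sim\frac{(d!)^{1/d}}{d}\,i^{1/d}\log i.$$

Replacing $\psi$ by its Taylor polynomial of degree $n-1$ at $0$ gives a matrix of rank less than $i$. By (5), each entry changes by at most $n^{-(p-o(1))n}$. This proves the upper bound.

For the lower bound, consider the functionals $T(f)=\sum_{|\mathbf k|\le n}c_{\mathbf k}\,\partial^{\mathbf k}f(0)/\mathbf k!$. They form a space of dimension at least $i$, and

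$$\|T\|_\delta\le C^n\max_{\mathbf k}|c_{\mathbf k}|,\qquad F_T(\alpha,\beta)=\sum_{|\mathbf k|\le n}c_{\mathbf k}\,\alpha^{\mathbf k}\,\frac{\psi^{(|\mathbf k|)}(\beta)}{\mathbf k!}.$$

The set $\mathcal H_\delta$ contains the product of a polydisc in $\alpha$ and a disc $U$ in $\beta$ with real center. The coefficients of a polynomial of degree at most $n$ are bounded by $C^n$ times its maximum on a fixed polydisc. Since $\mathbf k!\le|\mathbf k|!$, and no derivative of $\psi$ vanishes identically, (5) gives

$$\|F_T\|_{\mathcal H_\delta}\ge C^{-n}\max_{\mathbf k}|c_{\mathbf k}|\cdot\min_{k\le n}\frac{\|\psi^{(k)}\|_U}{k!}\ge n^{-(p+o(1))n}\|T\|_\delta.$$

Lemma 7 and a union bound finish the argument as before.

Condition (5) is immediate for $\sin$ and $\cos$. For $\psi(s)=e^{-s^2}$, Cauchy's estimate on circles of radius $\sqrt k$ gives $\|\psi^{(k)}\|_U/k!\le C^kk^{-k/2}$. Conversely, $\psi^{(k)}=(-1)^kH_k\psi$, and the Hermite polynomial $H_k$ has a coefficient of modulus at least $k!/\lfloor k/2\rfloor!$. The coefficient bound above then gives $\|\psi^{(k)}\|_U/k!\ge C^{-k}k^{-k/2}$. ∎

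## C Proof of Proposition 3

*Step 1: The variational problem.* The admissible set is convex and weakly compact, and it contains $(0,0)$. The functional $\mathcal E$ is lower semicontinuous, so a maximizer exists.

Fix a real $x_*\notin\Omega$. The maps $x\mapsto1/(x-x_*)$ and $\zeta\mapsto\zeta/(1-x_*\zeta)$ send $\Omega$ and $K$ to disjoint compact subsets of $\mathbb C$. Let $\tilde\xi,\tilde\nu$ be the image measures. On expanding the logarithms, the terms involving $x_*$ cancel because $|\xi|=|\nu|$. This leaves

$$\mathcal E(\xi,\nu)=\tfrac12I(\tilde\xi-\tilde\nu). \tag{12}$$

Hence $\mathcal E$ is strictly convex where it is finite, and the maximizer is unique.

If $y_k\to y$, every weak limit point of the maximizers for $y_k$ is a maximizer for $y$, by semicontinuity. So $t$ is continuous. Since $t(y)$ is a subgradient of the convex function $\Phi$ at $y$, we have $\Phi'=t$.

*Step 2: A log-determinant.* Fix $y>0$. For $\mathbf A\in\mathbb C^{M\times N}$, the Cauchy–Binet formula gives

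$$L(\mathbf A):=\tfrac12\log\det(\mathbf I+e^{2yN}\mathbf A^*\mathbf A)=\tfrac12\log\sum_{|\mathcal I|=|\mathcal J|}e^{2yN|\mathcal J|}\,|\det\mathbf A_{\mathcal I\mathcal J}|^2.$$

The sum runs over at most $2^{M+N}$ minors, including the empty one. We use three properties.

- **(L1)** The function $L$ is continuous, nonnegative and plurisubharmonic, and
$$L(\mathbf A)=\max_{\mathcal I,\mathcal J}\big(yN|\mathcal J|+\log|\det\mathbf A_{\mathcal I\mathcal J}|\big)+O(N)=\sum_i\big(yN+\log\sigma_i(\mathbf A)\big)_++O(N).$$
- **(L2)** Suppose that $\mathbf A,\mathbf A'$ have bounded entries, and that $\mathbf A-\mathbf A'$ is within $e^{-yN}$, in operator norm, of a matrix of rank at most $k$. Then
$$|L(\mathbf A)-L(\mathbf A')|\le k\,(yN+O(\log N))+O(N).$$
- **(L3)** Suppose that column $j$ of $\mathbf A$ is an integral of vectors from a set $V_j$, against a measure of total variation at most $C$. Then
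$$L(\mathbf A)\le\sup_{v_j\in V_j}L([v_1,\dots,v_N])+O(N).$$
Also, multiplying the rows by bounded numbers increases $L$ by at most $O(N)$.

Property (L1) follows from the two expressions for $L$, the second being the logarithm of the norm of a holomorphic vector. Property (L2) follows from Weyl's inequality $\sigma_{i+k}(\mathbf A)\le\sigma_i(\mathbf A')+e^{-yN}$. Property (L3) follows from (L1) and multilinearity of the minors.

We also use Cauchy's determinant formula

$$\Big|\det\Big[\frac1{1-x_q\zeta_j}\Big]\Big|=\frac{\prod_{q<q'}|x_q-x_{q'}|\,\prod_{j<j'}|\zeta_j-\zeta_{j'}|}{\prod_{q,j}|1-x_q\zeta_j|}. \tag{13}$$

*Step 3: The upper bound.* For a contour $\Gamma$ as in (10), Cauchy's integral formula reads

$$\psi_\theta(x)=\frac1{2\pi\mathrm i}\int_\Gamma\frac{\psi(s)}{s-\beta}\,\frac{ds}{1-x\,\zeta(\theta,s)}.$$

By (L3), there are $s_j\in\Gamma$ such that

$$L(\mathbf\Psi)\le L\big([(1-x_q\,\zeta(\theta_j,s_j))^{-1}]\big)+C_\Gamma N.$$

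Let $\Gamma=\Gamma_N$ shrink to $\bar S$ so slowly that $C_{\Gamma_N}=o(N)$. Take a maximizing minor $(\mathcal I,\mathcal J)$ in (L1) for the matrix on the right, and put

$$\xi_N=\frac1N\sum_{q\in\mathcal I}\delta_{x_q},\qquad\varpi_N=\frac1N\sum_{j\in\mathcal J}\delta_{(\theta_j,s_j)}.$$

Almost surely, the empirical measures of the two full samples converge to $\mu$ and $\rho$. Every weak limit point $(\xi,\varpi)$ therefore defines an admissible pair $(\xi,\nu)$.

Take logarithms in (13), and truncate the kernel $\log|z-z'|^{-1}$ at height $H$. Including the diagonal terms changes the result by $O(HN)$. The function $\log|1-x\zeta|$ is continuous near $\Omega\times K$. Letting $N\to\infty$ along a convergent subsequence, and then $H\to\infty$, shows that the minor satisfies $\limsup N^{-2}\log|\det|\le-\mathcal E(\xi,\nu)$. Thus

$$\limsup_{N\to\infty}N^{-2}L(\mathbf\Psi)\le\Phi(y)\qquad\text{almost surely.} \tag{14}$$

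*Step 4: A Cauchy matrix attaining the bound.* Steps 4–6 prove that $\liminf N^{-2}\,\mathbb EL(\mathbf\Psi)\ge\Phi(y)$. This is trivial if $t(y)=0$. Otherwise, let $(\xi,\nu)$ be the maximizer, with mass $t>0$ and associated measure $\varpi$. Since $\nu$ has finite energy, it has no atom at $0$, so $\varpi$ gives no mass to $s=\infty$.

Write $\varpi(d\theta,ds)=\rho(d\theta)\varpi_\theta(ds)$, where each $\varpi_\theta$ has mass at most one. Using independent extra randomness, give neuron $j$ the label $s_j=s$ with probability $\varpi_{\theta_j}(\{s\})$, and leave it unlabelled with the remaining probability. Retain the point $x_q$ with probability $\frac{d\xi}{d(\kappa\mu)}(x_q)$.

For labelled $j$, put $\zeta_j=\zeta(\theta_j,s_j)$. Let $\mathbf C\in\mathbb C^{M\times N}$ have entries $(1-x_q\zeta_j)^{-1}$ in the labelled columns and zeros elsewhere.

Let $k$ be the smaller of the numbers of retained points and labelled neurons, so that $k/N\to t$. Conditionally on which indices are selected, the retained $x_q$ and the labelled $\zeta_j$ are independent, with laws $\xi/t$ and $\nu/t$. By (13), the minor formed from the first $k$ of each has conditional expected log-modulus $-(k/t)^2\mathcal E(\xi,\nu)+O(k)$. Hence, by (L1),

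$$\mathbb EL(\mathbf C)\ge(\Phi(y)-o(1))N^2. \tag{15}$$

*Step 5: Comparison with perturbed features.* Fix $\eta\in(0,1)$. Choose $\varrho<\delta_0/2$ so small that translation by any vector of $[0,\varrho]^2$ changes $\rho$ by at most $\eta$ in total variation. This is possible because $\rho$ has a density. Take $\delta$, $\phi$ and $\omega_z$ from Lemma 5 with $m=2$. Next choose $J>2b$ with

$$\varpi\{|s|>J\}\le\eta,\qquad(b/J)^\eta\le e^{-y-1}.$$

Put $\ell=\lceil\eta N\rceil$, and take $r$ from Lemma 8, applied with $\delta/2$.

Let $\mathbf C'$ be $\mathbf C$ with the columns for which $|s_j|>J$ set to zero. By (L2), this lowers $\mathbb EL$ by at most $(\eta y+o(1))N^2$.

Fix a finite $\delta/(2J+2b)$-net of $K$. For a remaining column $j$, let $\zeta_*$ be the net point nearest to $\zeta_j$, and put $\zeta^u=\zeta_*+u(\zeta_j-\zeta_*)$ for $0\le u\le1$. Then $\zeta^u=\zeta(\theta^u,s_j)$, where

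$$\theta^u=((s_j-\beta_j)\zeta^u,\ \beta_j),\qquad|\theta^u-\theta_j|\le\delta/2.$$

Taylor's formula gives

$$\frac1{1-x\zeta_j}=\sum_{l<r}\frac{(\zeta_j-\zeta_*)^l\,x^l}{(1-x\zeta_*)^{l+1}}+r(\zeta_j-\zeta_*)^r\,x^r\int_0^1\frac{(1-u)^{r-1}\,du}{(1-x\zeta^u)^{r+1}}.$$

As $j$ varies, the finite sums lie in a space of functions of $x$ whose dimension does not depend on $N$. Inserting (7) into the integral yields

$$\mathbf C'=\operatorname{diag}(x_q^r)\,\mathbf A+\mathbf R+\mathbf Z,\qquad\operatorname{rank}\mathbf R\le\ell+O(1),\qquad\|\mathbf Z\|\le CNe^{-(y+1)N}.$$

Column $j$ of $\mathbf A$ is an integral, of bounded total variation, of feature columns with parameters within $\delta$ of $\theta_j$.

Write $\mathbf\Psi(\theta+z)$ for the collocation matrix with parameters $\theta_j+z_j$, where $z_j\in\mathbb C^2$. From (L2), (L3) and (15) we obtain

$$\mathbb E\max_{|z_1|,\dots,|z_N|\le\delta}L(\mathbf\Psi(\theta+z))\ge(\Phi(y)-2\eta y-o(1))N^2. \tag{16}$$

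*Step 6: Removing the perturbation.* Choose $z$ from a countable dense set, as a measurable function of the points and parameters, so that it attains the maximum in (16) up to an error of $1$.

Independently of everything else, draw independent vectors $w'_j$ with density $\phi$, and independent coins with success probability $1-\eta$. On success, put $w_j=w'_j$. Otherwise, draw $w_j$ from the probability measure $(\omega_{z_j}-(1-\eta)\phi\,dt)/\eta$.

Conditionally on the points and parameters, the $w_j$ are independent with laws $\omega_{z_j}$. Since $L$ is plurisubharmonic, Lemma 5 applied to one neuron at a time gives

$$\mathbb EL(\mathbf\Psi(\theta+z))\le\mathbb EL(\mathbf\Psi(\theta+w)).$$

The real parameters $\theta_j+w'_j$ are independent of each other and of the points. Their common law is within $\eta$ of $\rho$ in total variation. By maximal coupling, there are independent parameters $\theta''_j$ with law $\rho$, independent of the points, such that $\mathbb P(\theta''_j\ne\theta_j+w'_j)\le\eta$.

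The matrix $\mathbf\Psi(\theta'')$ has the same law as $\mathbf\Psi$. It differs from $\mathbf\Psi(\theta+w)$ in at most $2\eta N$ columns on average. By (L2) and (16),

$$\mathbb EL(\mathbf\Psi)\ge(\Phi(y)-4\eta y-o(1))N^2.$$

Letting $\eta\to0$ proves the claim made in Step 4.

*Step 7: Concentration and differentiation.* Changing one point or one neuron is a rank-one change of $\mathbf\Psi$. By (L2), it changes $L$ by $O(N)$. McDiarmid's inequality [22, Chapter 9] gives

$$\mathbb P\big(|L(\mathbf\Psi)-\mathbb EL(\mathbf\Psi)|>\varepsilon N^2\big)\le2e^{-c\varepsilon^2N}.$$

Combining the Borel–Cantelli lemma with Step 6 and (14), we get $N^{-2}L(\mathbf\Psi)\to\Phi(y)$ almost surely.

By (L1), the convex functions

$$\Phi_N(y)=N^{-2}\sum_i(yN+\log\hat\sigma_i)_+$$

converge almost surely to $\Phi$ at all rational $y>0$, and hence at all $y>0$. Since $\Phi$ is differentiable, their left derivatives converge to $\Phi'(y)=t(y)$. The left derivative of $\Phi_N$ at $y$ is $N^{-1}\#\{i:\hat\sigma_i>e^{-yN}\}$. ∎
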